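\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator*{\med}{median}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The pointwise minimax risk of regression under any strong mixing rate, and adaptive estimation with unknown design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a regression function at a point when the explanatory variable is a strongly mixing process of unknown law. Bertin, Ferm\'in and Padrino obtained the adaptive rate over H\"older classes under exponential mixing. We allow the mixing rate $a(k)$ to tend to zero arbitrarily slowly. Under their hypothesis of bounded joint densities, one data-driven estimator has mean squared error of order $(\log n/n)^{2\beta/(2\beta+1)}+a(n)$, and neither term can be removed. The rate of the independent case therefore survives $a(k)\asymp k^{-\theta}$ if and only if $\theta\ge 2\beta/(2\beta+1)$. Below this threshold the estimator attains the exact asymptotic minimax constant. The errors need only be martingale differences with bounded conditional variance. We also find the order of the minimax risk in any dimension when the joint density hypothesis is weakened or dropped. Under polynomial mixing we extend the bounds to the maximal error over all points.
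\end{abstract}

\tableofcontents

\section{Introduction}

This article concerns the estimation of a function $r$ at a point $x$ from observations $Y_i=r(X_i)+\varepsilon_i$, when the explanatory variables form a strongly mixing process. For independent real $X_i$ and $r$ of unknown H\"older regularity $\beta$, the optimal mean squared error is of order $(\log n/n)^{2\beta/(2\beta+1)}$. We ask how much dependence this rate tolerates, and what replaces it when the dependence is too strong.

Pointwise adaptation goes back to Lepski \cite{Lep}, and is now often carried out by the method of Goldenshluger and Lepski (G-L) \cite{GL}. Bertin and Klutchnikoff \cite{BK} applied this method to the density of a weakly dependent process. Our starting point is the work of Bertin, Ferm\'in and Padrino \cite{BFP1}, whose Theorems 2 and 3 give an oracle inequality and the above rate in regression. They assume exponential mixing, bounded joint densities, Gaussian errors and a known design density $g$. Their sequel \cite{BFP2} treats an unknown $g$ under the same dependence hypotheses, at a rate governed by the smaller of the regularities of $g$ and $rg$.

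For slower mixing, the closest result is that of Delattre and Ga\"iffas \cite{DG}. They treat $\beta\le1$ and sub-Gaussian martingale errors, and leave the case $\beta>1$ open. If the absolute regularity coefficients are $O(k^{-\theta})$, their random rate has the classical order outside an event of probability about $n^{-(2\beta\theta-1)/(2\beta+1)}$. This is negligible for the squared error when $\theta>1+1/(2\beta)$. Chen and Christensen \cite{CC} obtain the optimal uniform rate for known $\beta$, absolutely regular regressors and errors with more than two moments. For global losses, it has been observed in \cite{DM,ZT} that slow mixing need not affect the rate. Related estimates for nearest-neighbor radii under exponential mixing are in \cite{GHL}.

We replace the kernel estimator of \cite{BFP1} by a median of local polynomial fits, and select its bandwidth by a G-L rule. The $X_i$ take values in $\R^d$, the loss has power $p\ge1$, and the mixing coefficients are bounded by a sequence $a(k)$. A parameter $\kappa\in[0,1]$ measures the strength of the joint density hypothesis: $\kappa=1$ is the case of \cite{BFP1}, and $\kappa=0$ imposes nothing. Put
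\begin{equation}\label{eq:wn}
q_n=\min_{k\ge1}\Big\{\frac kn+a(k)\Big\},\qquad
w_n=\begin{cases}q_n^{1/(d(1-\kappa))}&\text{if }\kappa<1,\\ 0&\text{if }\kappa=1.\end{cases}
\end{equation}

First, we prove that the pointwise minimax risk is of order
\begin{equation}\label{eq:main}
n^{-\frac{p\beta}{2\beta+d}}+w_n^{p\beta}+a(n).
\end{equation}
The second term appears because the design can leave a hole of width $w_n$ around $x$ with constant probability. The third appears because it can avoid a fixed neighborhood of $x$ with probability about $a(n)$.

Second, we prove an oracle inequality and deduce that our estimator attains \eqref{eq:main} with $n/\log n$ in place of $n$ in the first term. The logarithm is unavoidable. When $a$ is convex and the last term dominates, both the minimax risk and the maximal risk of our estimator are asymptotically equal to $r_{\sup}^p\,a(n)$, where $r_{\sup}$ is the bound on $|r|$.

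Finally, for $\kappa=1$ and any polynomial mixing rate, we show that the same rate holds with the supremum over $x$ inside the expectation.

For the model of \cite{BFP1}, these results replace exponential mixing by a necessary and sufficient condition on the polynomial exponent. In particular, $a(k)=O(1/k)$ suffices for every $\beta$. They also remove the knowledge of $g$ and $r_{\sup}$, the smoothness of $g$ required in \cite{BFP2}, and the Gaussian hypothesis. As in \cite{BFP1}, upper bounds on the noise variance and on $\beta$ are taken as known.

Several of our tools are borrowed. The median of means is due to Nemirovsky and Yudin \cite{NY}; see \cite{BG,LT} for its use in regression. Treating the noise first and the design afterwards follows \cite{DG,Gai}. The product recursion in Lemma \ref{lem:one} is of the type used by Volkonskii and Rozanov \cite{VR}; see also \cite{Pan}. A remainder of order $a(n)$ already occurs in Rio's Fuk--Nagaev inequality \cite{Rio}. The uniform result relies on the Hilbert space covariance inequality of Dehling and Philipp \cite{DP}.

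Section \ref{sec:model} gives the hypotheses and examples, Section \ref{sec:proc} the estimator, and Section \ref{sec:res} the theorems. Appendix \ref{app:tech} contains technical lemmas. Appendices \ref{app:bias}, \ref{app:oracle} and \ref{app:lower} contain the proofs of the propositions.

\section{Model}\label{sec:model}

The data are $(X_1,Y_1),\dots,(X_n,Y_n)\in\R^d\times\R$, with
$$Y_i=r(X_i)+\varepsilon_i .$$
Let $B=[0,1)^d$ and fix $p\ge1$. The risk of an estimator $\tilde r$ at $x\in B$ is
$$R(r,\tilde r,x)=\E|\tilde r(x)-r(x)|^p .$$
Cubes have sides parallel to the axes, and $|S|$ is the volume of $S$. We do not assume stationarity.

\begin{description}
\item[$(H_0)$] For some filtration $(\cF_i)_{i\ge0}$, $X_i$ is $\cF_{i-1}$-measurable, $\varepsilon_i$ is $\cF_i$-measurable, $\E[\varepsilon_i|\cF_{i-1}]=0$ and $\E[\varepsilon_i^2|\cF_{i-1}]\le\sigma^2$, where $\sigma>0$ is known.
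\item[$(H_1)$] $\PP(X_i\in S)\ge g_{\inf}|S|$ for all $i$ and all cubes $S\subset B$, where $0<g_{\inf}<1$.
\item[$(H_2)$] $\PP(X_i\in S,X_j\in S)\le Q|S|^{1+\kappa}$ for all $i\ne j$ and all cubes $S\subset B$, where $Q>g_{\inf}^2$ and $\kappa\in[0,1]$. When $\kappa=0$ this hypothesis is dropped.
\end{description}
The conditions $g_{\inf}<1$ and $Q>g_{\inf}^2$ can always be met by decreasing $g_{\inf}$. They serve only in the lower bounds.

Dependence is measured by the strong mixing coefficient
$$\alpha_k=\sup\big\{|\PP(E\cap E')-\PP(E)\PP(E')|:\ t\ge1,\ E\in\sigma(X_i,i\le t),\ E'\in\sigma(X_i,i\ge t+k)\big\},$$
which is the coefficient used in \cite{BFP1}.
\begin{description}
\item[$(H_3)$] $\alpha_k\le a(k)$ for all $k\ge1$. The sequence $a$ is positive and nonincreasing, tends to $0$, and satisfies $a(k)\le D\,a(2k)$ for some constant $D$.
\end{description}
We write $\cL$ for the set of laws of $(X_i,\varepsilon_i)_{i\ge1}$ satisfying $(H_0)$--$(H_3)$ with given $\sigma,g_{\inf},Q,\kappa$ and $a$.

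\begin{example}
Every strongly mixing process satisfies $(H_3)$, with $D=2$ and
$a(k)=\sup_{j\ge1}(\alpha_j+1/j)\min(1,j/k)$.
\end{example}

\begin{example}
In the model of \cite{BFP1,BFP2}, take $\cF_i=\sigma((X_j)_{j\ge1},\varepsilon_1,\dots,\varepsilon_i)$. Bounded joint densities give $\kappa=1$, and exponential mixing gives $(H_3)$ with $a(k)=a_0k^{-\theta}$ for every $\theta>0$.
\end{example}

\begin{example}
Consider a stationary, strongly mixing autoregression, $X_i=(Y_{i-1},\dots,Y_{i-d})$. Suppose that $\varepsilon_i$ is centered, independent of the past, and has a finite variance and a bounded density. Suppose also that the density of $X_i$ is bounded above and away from zero on $B$. For $d\ge2$ the pair $(X_i,X_{i+1})$ has no density. However, for $j>i$ the first coordinate of $X_j$ has a bounded density given $X_i$, so $(H_2)$ holds with $\kappa=1/d$.
\end{example}

The last hypothesis concerns $r$.
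\begin{description}
\item[$(H_4)$] $|r(u)|\le r_{\sup}$ for all $u\in B$, where $r_{\sup}>0$.
\end{description}

\section{Statistical Procedure}\label{sec:proc}

We first define an estimator on each dyadic cube, and then select the size of the cube.

Fix an integer $m\ge0$. Let $\Pi$ be the space of polynomials on $\R^d$ of degree at most $m$, and let $J=\dim\Pi$. Let $z_1,\dots,z_J$ be the points $\gamma/(m+1)$, where $\gamma\in\{0,1,\dots\}^d$ and $\gamma_1+\dots+\gamma_d\le m$. This is the standard interpolation lattice, so $\Pi$ has a basis with $\varphi_{j'}(z_j)=\ind_{\{j'=j\}}$. By continuity we can fix $\delta\in(0,\frac1{m+1})$ such that
\begin{equation}\label{eq:delta}
\sum_{j'=1}^J\big|\varphi_{j'}(u)-\ind_{\{j'=j\}}\big|\le\frac12\qquad\text{for all $j$ and all }u\in S_j:=z_j+[0,\delta]^d .
\end{equation}
Put $\Lambda=2\sup_{u\in B}\sum_j|\varphi_j(u)|$, so that $\Lambda\ge2$.

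For $h=2^{-i}$, partition $B$ into cubes $\Delta=z+hB$, and let $\Delta_h(x)$ be the one containing $x$. The \emph{cells} of $\Delta$ are the cubes $S_j(\Delta)=z+hS_j$. Set
$$N(\Delta)=\min_{j\le J}\#\{i\le n: X_i\in S_j(\Delta)\}.$$
Let $y\ge p$ and $b\ge1$ be integers, let $M=2Jy-1$, and suppose $N(\Delta)\ge Mb$. Split the first $Mb$ visiting times of $S_j(\Delta)$, in chronological order, into groups $G_{j,1},\dots,G_{j,M}$ of size $b$. For each $l\le M$, Lemma \ref{lem:interp} gives a unique $P_l\in\Pi$ such that
$$\sum_{i\in G_{j,l}}\big(Y_i-P_l(X_i)\big)=0,\qquad j=1,\dots,J.$$
Define
$$\hat r_{\Delta,b}(x)=\med_{l\le M}P_l(x),\qquad V_b=4\Lambda\sigma\sqrt{J/b}.$$

For the adaptive procedure, take $y=\lceil(p+2)\log n\rceil$ and
$$\cH=\{2^{-i}:i\ge0\}\cap[h_{\min},h_{\max}],\qquad h_{\min}=\big((\log n)^3/n\big)^{1/d},$$
where $h_{\max}$ is any power of $1/2$ in $[(\log n)^{-3},1]$. Let
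$$b(h,x)=\lfloor N(\Delta_h(x))/M\rfloor,\qquad \hat\cH(x)=\{h\in\cH: b(h,x)\ge\log n\}.$$
For $h\in\hat\cH(x)$ put $\hat r_h(x)=\hat r_{\Delta_h(x),b(h,x)}(x)$, $V(h,x)=V_{b(h,x)}$ and
$$A(h,x)=\max_{h'\in\hat\cH(x),\,h'\le h}\big\{|\hat r_h(x)-\hat r_{h'}(x)|-V(h,x)-V(h',x)\big\}_+ .$$
The selected bandwidth and the final estimator are
\begin{equation}\label{eq:GL}
\hat h=\arg\min_{h\in\hat\cH(x)}\{A(h,x)+V(h,x)\},\qquad \hat r(x)=\hat r_{\hat h}(x).
\end{equation}
Ties go to the largest $h$, and $\hat r(x)=0$ if $\hat\cH(x)$ is empty. Besides the data, the procedure uses only $\sigma$, $m$, $p$ and $h_{\max}$.

\section{Results}\label{sec:res}

We treat known regularity first, then adaptation, and then the error over all points at once. The letters $c,C$ denote positive constants that depend only on $d,m,p$, on the quantities in $(H_0)$--$(H_4)$, and on the parameters $\beta,L,s,\eta$ of the statement at hand. The same holds for the threshold in ``for $n$ large''.

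\subsection{Results for known regularity}

\begin{definition}[H\"older class]
Let $\beta,L>0$ and let $l$ be the largest integer strictly below $\beta$. The class $\Sigma(\beta,L)$ consists of the $l$ times differentiable functions on $\R^d$ whose partial derivatives $f$ of order $l$ satisfy $|f(u)-f(u')|\le L|u-u'|_\infty^{\beta-l}$. We write $\Sigma$ for the set of its members that satisfy $(H_4)$.
\end{definition}

The bias is measured by
$$\omega(\Delta)=\min_{P\in\Pi}\sup_\Delta|r-P|,\qquad \omega(h,x)=\omega(\Delta_h(x)).$$
The quantity $\omega(h,x)$ is nondecreasing in $h$ and at most $r_{\sup}$. By Taylor's formula, $\omega(h,x)\le Ch^\beta$ if $r\in\Sigma$ and $\beta\le m+1$. For a set $I$ of indices let $N_I(S)=\#\{i\in I:X_i\in S\}$.

The next two propositions control the noise and the design separately. They are proved in Appendix \ref{app:bias}.

\begin{proposition}\label{pr:noise}
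Assume $(H_0)$ and $(H_4)$. For every dyadic cube $\Delta$ and every $b\ge1$ there is a random variable $Z_{\Delta,b}\ge0$ with $\E Z_{\Delta,b}^p\le2Je^{-y}V_b^p$ such that, on $\{N(\Delta)\ge Mb\}$,
$$\sup_{x\in\Delta}|\hat r_{\Delta,b}(x)-r(x)|\le2\Lambda\omega(\Delta)+V_b+Z_{\Delta,b}.$$
\end{proposition}

\begin{proposition}\label{pr:count}
Assume $(H_1)$--$(H_3)$ and let $s>0$. For every $n\ge1$, every interval $I$ of $n$ indices and every cube $S\subset B$ of volume $v$,
$$\PP\big(N_I(S)<cnv\big)\le C\big\{(nv)^{-s}+(w_n^d/v)^s+a(n)\big\}.$$
\end{proposition}

What matters here is that $a(n)$ is multiplied by no power of $1/v$ or of $\log n$. Applying the proposition to the $J$ cells of $\Delta_h(x)$, we find $c_1=c_1(s)>0$ such that
\begin{equation}\label{eq:full}
\PP\big(N(\Delta_h(x))<c_1nh^d\big)\le C\big\{(nh^d)^{-s}+(w_n/h)^{ds}+a(n)\big\}.
\end{equation}
We call $h$ \emph{full} at $x$ if $N(\Delta_h(x))\ge c_1nh^d$.

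\begin{corollary}\label{cor:star}
Take $s=2p\beta/d$ and let $\max(h_{\min},w_n)\le h_n\le h_{\max}^2$, with $n\ge3$. Let $\Omega_*$ be the event that some $h\in\cH\cap[h_n,1]$ is full at $x$, and let $h_*$ be the smallest such $h$. Then
$$\E\big[h_*^{p\beta}\ind_{\Omega_*}\big]\le C\big\{h_n^{p\beta}+h_{\max}^{p\beta}a(n)\big\},\qquad \PP(\Omega_*^c)\le C\big\{h_n^{p\beta}+a(n)\big\}.$$
\end{corollary}

\begin{proof}
Since $h_n\ge n^{-1/d}$, the right side of \eqref{eq:full} is at most $C\{(h_n/h)^{2p\beta}+a(n)\}$. Taking $h=h_{\max}\ge h_n^{1/2}$ gives the second bound. On $\Omega_*$, either $h_*<2h_n$, or $h_*/2$ belongs to $\cH\cap[h_n,1]$ and is not full. Hence
$$\E\big[h_*^{p\beta}\ind_{\Omega_*}\big]\le(2h_n)^{p\beta}+C\sum_{h\in\cH,\,h\ge h_n}(2h)^{p\beta}\big\{(h_n/h)^{2p\beta}+a(n)\big\}.$$
Summing the two geometric series gives the first bound.
\end{proof}

The lower bounds already hold in a small submodel. Let $\cL_0\subset\cL$ consist of the laws under which $(X_i)$ is stationary with one fixed density $g$, given in Appendix \ref{app:const}, and the $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of $(X_i)$. Put
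$$\rho_n=(\log n/n)^{\beta/(2\beta+d)}.$$

\begin{proposition}\label{pr:lower}
For $n$ large, every $x\in B$ and every estimator $\tilde r$, the following hold.
\begin{itemize}
\item[(i)] $\sup_{\Sigma\times\cL_0}R(r,\tilde r,x)\ge c\{n^{-p\beta/(2\beta+d)}+w_n^{p\beta}+a(n)\}$.
\item[(ii)] If $a$ is convex, then $\sup_{\Sigma\times\cL_0}R(r,\tilde r,x)\ge r_{\sup}^p(1-e^{-a(n)})$.
\item[(iii)] Let $\eta>0$. Under the i.i.d.\ member of $\cL_0$, if $R(0,\tilde r,x)\le n^{-p\beta/(2\beta+d)-\eta}$, then $\sup_\Sigma R(r,\tilde r,x)\ge c\rho_n^p$.
\item[(iv)] Under the same law, $\sup_\Sigma\E\sup_B|\tilde r-r|^p\ge c\rho_n^p$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:lower}. The first term of (i) and parts (iii) and (iv) are classical \cite{BL,Lep,Sto}, and are included for completeness.

\begin{theorem}\label{th:minimax}
For all $\beta,L>0$, all $x\in B$ and $n$ large,
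$$\inf_{\tilde r}\sup_{\Sigma\times\cL}R(r,\tilde r,x)\ \asymp\ n^{-\frac{p\beta}{2\beta+d}}+w_n^{p\beta}+a(n).$$
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{pr:lower}(i). For the upper bound take $m\ge\beta-1$, $y=\lceil p\rceil$, $h_{\max}=1$, $h_n=\max(n^{-1/(2\beta+d)},w_n)$ and $b_h=\lfloor c_1nh^d/M\rfloor$. Let $\tilde r(x)=\hat r_{\Delta_{h_*}(x),b_{h_*}}(x)$ on $\Omega_*$, and $\tilde r(x)=0$ otherwise.

For $h\ge h_n$ we have $V_{b_h}\le C(nh^d)^{-1/2}\le Ch_n^\beta(h_n/h)^{d/2}$. By Proposition \ref{pr:noise},
$$|\tilde r(x)-r(x)|\le Ch_*^\beta\ind_{\Omega_*}+r_{\sup}\ind_{\Omega_*^c}+\sum_{h\in\cH,\,h\ge h_n}Z_{\Delta_h(x),b_h},$$
and the last sum has $L_p$ norm at most $Ch_n^\beta$. Corollary \ref{cor:star} bounds the other two terms.
\end{proof}

\subsection{Oracle inequality and adaptability}

The first inequality for the estimator \eqref{eq:GL} needs no hypothesis on the law of the design. It is proved in Appendix \ref{app:oracle}.

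\begin{proposition}\label{pr:oracle}
Assume $(H_0)$, $(H_4)$ and $n\ge4$. There is a random variable $T\ge0$ with $\E T^p\le2JV_1^pn^{-p}$ such that, simultaneously for all $x\in B$ and $h\in\hat\cH(x)$,
$$|\hat r(x)-r(x)|\le10\Lambda\,\omega(h,x)+3V(h,x)+5T .$$
\end{proposition}

We use two consequences. Whether or not $\hat\cH(x)$ is empty,
\begin{equation}\label{eq:crude}
|\hat r(x)-r(x)|\le C+5T .
\end{equation}
Next, fix $c>0$ and suppose that $h\in\cH$ and $N(\Delta_h(x))\ge cnh^d$. Since $M\le C\log n$ and $nh^d\ge(\log n)^3$, we have $h\in\hat\cH(x)$ for $n$ large, and
\begin{equation}\label{eq:good}
|\hat r(x)-r(x)|\le C\bigg\{\omega(h,x)+\sqrt{\frac{\log n}{nh^d}}\bigg\}+5T .
\end{equation}

\begin{theorem}\label{th:oracle}\textbf{(Oracle inequality)}
Assume $(H_0)$--$(H_4)$ and let $s\ge1$. For $n$ large and all $x\in B$,
$$R(r,\hat r,x)^{1/p}\le C\min_{h\in\cH}\bigg\{\omega(h,x)+\sqrt{\frac{\log n}{nh^d}}+\Big(\frac{w_n}{h}\Big)^s\bigg\}+C\,a(n)^{1/p}.$$
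\end{theorem}

\begin{remark}
For $d=\kappa=1$, $p=2$ and $a(k)=O(1/k)$, this has the form of Theorem 2 in \cite{BFP1}, with the local polynomial approximation error in place of the kernel bias.
\end{remark}

\begin{proof}
Fix $h\in\cH$. If $h<w_n$, use \eqref{eq:crude}. Otherwise \eqref{eq:full}, with $ps$ in place of $s$, shows that $h$ fails to be full with probability at most $C\{(nh^d)^{-p/2}+(w_n/h)^{ps}+a(n)\}$. Use \eqref{eq:crude} on that event and \eqref{eq:good} on its complement. The contribution of $T$ is at most $C/n\le C(nh^d)^{-1/2}$.
\end{proof}

\begin{theorem}\label{th:adapt}\textbf{(Adaptability)}
Let $0<\beta\le m+1$ and $L>0$, and suppose that $w_n\le h_{\max}^2$ for $n$ large.
\begin{itemize}
\item[(i)] For $n$ large and all $x\in B$,
$$\sup_{\Sigma\times\cL}R(r,\hat r,x)\le C\bigg\{\Big(\frac{\log n}{n}\Big)^{\frac{p\beta}{2\beta+d}}+w_n^{p\beta}+a(n)\bigg\}.$$
\item[(ii)] If moreover $a$ is convex, $h_{\max}\to0$ and $\rho_n^p+w_n^{p\beta}=o(a(n))$, then
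$$\sup_{\Sigma\times\cL}R(r,\hat r,x)\ \sim\ \inf_{\tilde r}\sup_{\Sigma\times\cL}R(r,\tilde r,x)\ \sim\ r_{\sup}^p\,a(n).$$
\end{itemize}
\end{theorem}

\begin{remark}
The condition $w_n\le h_{\max}^2$ is automatic if $h_{\max}=1$, if $\kappa=1$, or if $a$ decays polynomially. The upper bounds in Theorems \ref{th:oracle} and \ref{th:adapt} use $(H_1)$, $(H_2)$ and $(H_4)$ only on $\Delta_{h_{\max}}(x)$. For $h_{\max}\le(\log n)^{-2}$ this cube lies in the shrinking neighborhood of $x$ used in \cite{BFP1}. After a translation, the hypotheses of that article are therefore a special case of ours.
\end{remark}

\begin{remark}
If $\kappa=1$, then \eqref{eq:full} and \eqref{eq:good} with $h\asymp\rho_n^{1/\beta}$ give $|\hat r(x)-r(x)|=O_{\PP}(\rho_n)$. In probability, the classical adaptive rate thus holds however slowly $\alpha_k$ tends to zero.
\end{remark}

\begin{proof}
(i) Apply Corollary \ref{cor:star} with $h_n=\max(\rho_n^{1/\beta},w_n)$. For $h\ge h_n$ we have $\sqrt{\log n/(nh^d)}\le h^\beta$. By \eqref{eq:crude} and \eqref{eq:good},
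$$|\hat r(x)-r(x)|\le Ch_*^\beta\ind_{\Omega_*}+C\ind_{\Omega_*^c}+5T .$$
The corollary and the bound $\E T^p\le Cn^{-p}$ give (i).

(ii) The lower bound is Proposition \ref{pr:lower}(ii). If $\hat\cH(x)$ is not empty, Proposition \ref{pr:oracle} bounds the error by $\delta_n+5T$, where $\delta_n=C\{h_{\max}^\beta+(\log n)^{-1/2}\}\to0$. Hence
\begin{equation}\label{eq:sharp}
|\hat r(x)-r(x)|\le r_{\sup}\ind_{\{\hat\cH(x)=\emptyset\}}+Ch_*^\beta\ind_{\Omega_*}+\delta_n\ind_{\Omega_*^c}+5T .
\end{equation}
By Corollary \ref{cor:star} and the bound on $\E T^p$, the last three terms have $L_p$ norm $o(a(n)^{1/p})$.

Fix $\epsilon\in(0,1/4)$ and let $\ell=\lfloor\epsilon n\rfloor$. Let $E'$ be the event that some cell of $\Delta_{h_{\max}}(x)$ contains fewer than $M\lceil\log n\rceil$ of the first $\ell$ design points. Define $E''$ in the same way with the last $\ell$ points. If $\hat\cH(x)$ is empty, both events occur.

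Apply Proposition \ref{pr:count} to intervals of length $\ell$, with $s=2p\beta/d$, and use \eqref{eq:reg} to pass from $\ell$ to $n$. For large $n$, each of $E',E''$ has probability at most $C_\epsilon\{h_n^{p\beta}+a(n)\}=O(a(n))$. By $(H_3)$,
$$\PP\big(\hat\cH(x)=\emptyset\big)\le O(a(n)^2)+a(n-2\ell+1).$$
Convexity on $[\lceil n/2\rceil,n]$ gives
$$a(n-2\ell+1)\le a(n)+6\epsilon\,a(\lceil n/2\rceil)\le(1+6\epsilon D)\,a(n).$$
Apply Minkowski's inequality to \eqref{eq:sharp}, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $a(k)=a_0k^{-\theta}$ and $\beta\le m+1$, and put
$$\theta_*=\max\Big\{\frac{p\beta}{2\beta+d},\ \frac{d(1-\kappa)}{2\beta+\kappa d}\Big\}.$$
If $\theta\ge\theta_*$, the maximal risk of $\hat r$ at $x$ is $O(\rho_n^p)$. If $\theta<\theta_*$, no estimator has this property, and $\hat r$ attains the minimax order with no logarithmic loss.
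\end{corollary}

\begin{proof}
Here $q_n\asymp n^{-\theta/(1+\theta)}$. So $w_n^{p\beta}+a(n)$ is $O(n^{-p\beta/(2\beta+d)})$ if $\theta\ge\theta_*$, and is larger by a power of $n$ otherwise. Apply Theorems \ref{th:minimax} and \ref{th:adapt}.
\end{proof}

\subsection{Adaptability at all points simultaneously}

A union bound in \eqref{eq:full} would multiply $a(n)$ by the number of cubes. The next proposition, proved in Appendix \ref{app:bias}, avoids this factor.

\begin{proposition}\label{pr:all}
Assume $(H_1)$--$(H_3)$ with $a(k)=a_0k^{-\theta}$, $\theta>0$, and let $\eta>0$. Let $\mathcal S$ be a family of at most $n^2$ cubes in $B$ with common volume $v\ge n^\eta\max(1/n,w_n^d)$. For $n$ large,
$$\PP\Big(\min_{S\in\mathcal S}N_{\{1,\dots,n\}}(S)<cnv\Big)\le Cn^{-\theta}.$$
\end{proposition}

\begin{theorem}\label{th:unif}
Let $a(k)=a_0k^{-\theta}$, $\theta>0$, $0<\beta\le m+1$ and $\eta>0$. For $n$ large,
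$$\sup_{\Sigma\times\cL}\E\sup_{x\in B}|\hat r(x)-r(x)|^p\le C\big\{\rho_n^p+(n^\eta w_n)^{p\beta}+n^{-\theta}\big\}.$$
\end{theorem}

\begin{remark}
For $\kappa=1$ the middle term vanishes. By Proposition \ref{pr:lower}(i) and (iv), $\rho_n^p+n^{-\theta}$ is then the order of the minimax risk in the supremum norm, for every $\theta>0$. When $\kappa<1$ and the middle term dominates, the theorem determines only the minimax exponent.
\end{remark}

\begin{proof}
We may decrease $\eta$ so that $n^{2\eta}w_n\to0$. Let $h$ be the smallest element of $\cH$ that is at least $\max(\rho_n^{1/\beta},n^\eta w_n)$. The cells of the dyadic cubes of side $h$ satisfy the hypotheses of Proposition \ref{pr:all}, possibly with a smaller $\eta$. So \eqref{eq:good} holds for all $x\in B$ outside an event of probability at most $Cn^{-\theta}$. On that event use \eqref{eq:crude}. The result follows because $T$ does not depend on $x$.
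\end{proof}

\appendix

\section{Technical results}\label{app:tech}

\subsection{Constants}\label{app:const}

We use
$$\nu=\log_2D,\qquad c_0=\frac{g_{\inf}^2}{g_{\inf}+Q},\qquad c_*=\min\Big(\frac{Q}{g_{\inf}^2}-1,\ \frac1{g_{\inf}}-1\Big)>0 .$$
Let $\Phi:\R^d\to[0,1]$ be smooth, vanish outside $(-1,1)^d$ and satisfy $\Phi(0)=1$. Choose $c_\Phi>0$ with $c_\Phi\Phi\in\Sigma(\beta,L)$, and define $\bar h$ by $c_\Phi\bar h^\beta=r_{\sup}$. By scaling,
\begin{equation}\label{eq:bump}
r_{h,z}=c_\Phi h^\beta\,\Phi\Big(\frac{\cdot-z}{h}\Big)\in\Sigma\qquad\text{for }0<h\le\bar h,\ z\in B.
\end{equation}
Let $F$ be a unit cube at distance more than $\bar h$ from $B$ in the supremum norm. All the functions \eqref{eq:bump} vanish on $F$. The density in the definition of $\cL_0$ is
$$g=g_{\inf}\ind_B+(1-g_{\inf})\ind_F.$$

\subsection{Statements of technical results}

\begin{lemma}\label{lem:interp}
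Let $\mu_j$ be a probability measure on $S_j(\Delta)$ and let $t_j\in\R$, for $j\le J$. There is a unique $P\in\Pi$ with $\int P\,d\mu_j=t_j$ for all $j$. It satisfies $\sup_\Delta|P|\le\Lambda\max_j|t_j|$.
\end{lemma}

\begin{lemma}\label{lem:mix}
Assume $(H_3)$. Let $U$ be a function of $(X_i)_{i\le t}$, and $U'$ a function of $(X_i)_{i\ge t+k}$.
\begin{itemize}
\item[(i)] If $U,U'\in[0,1]$, then $|\mathrm{Cov}(U,U')|\le a(k)$.
\item[(ii)] If $U,U'$ take finitely many values in a Euclidean space and $\|U\|^2,\|U'\|^2\le K$, then $\E\langle U,U'\rangle\le\langle\E U,\E U'\rangle+8Ka(k)$.
\item[(iii)] Let the events $E_1,\dots,E_u$ be determined by the design on time intervals at mutual distance at least $k$. Then $\PP(\bigcap_jE_j)\le\max_j\PP(E_j)^u+u\,a(k)$.
\item[(iv)] For $1\le k\le n$,
\begin{equation}\label{eq:reg}
a(k)\le D(n/k)^\nu a(n),\qquad q_k\le(n/k)\,q_n,\qquad q_n^{1+\nu}\le C\,a(n).
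\end{equation}
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:one}
Assume $(H_1)$--$(H_3)$. For an interval $I$ of $\ell$ indices and a cube $S\subset B$ of volume $v$,
$$\PP\Big(N_I(S)<\frac{c_0}8\ell v\Big)\le2\sqrt\epsilon,\qquad\text{where }\ \epsilon=\frac4{c_0}\Big(\frac1{\ell v}+q_\ell\,v^{\kappa-1}\Big).$$
\end{lemma}

The last lemma constructs the designs used in the lower bounds. Let $\tau\ge1$ be an integer, let $\lambda\in(0,1)$, and let $(\zeta_t)_{t\in\mathbb Z}$ be i.i.d.\ Bernoulli$(\lambda)$. Put $\bar\zeta_t=\max(\zeta_{t-\tau+1},\dots,\zeta_t)$. Let $(\chi_t)$ be either $(\bar\zeta_t)$ or $(1-\bar\zeta_t)$, and let $\mu=\E\chi_0$.

\begin{lemma}\label{lem:switch}
Let $W\subset B$ be a Borel set of positive volume, and suppose that
\begin{equation}\label{eq:switch}
|W|^{1-\kappa}(1/\mu-1)\le c_*,\qquad \lambda(\tau-k)_+\le a(k)\quad\text{for all }k\ge1 .
\end{equation}
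Then there is a law in $\cL_0$ such that, for every $r$ vanishing on $(B\setminus W)\cup F$ and every estimator $\tilde r$,
$$\max\{R(r,\tilde r,x),R(-r,\tilde r,x)\}\ge|r(x)|^p\,\PP(\chi_1=\dots=\chi_n=0).$$
\end{lemma}

\subsection{Proofs of technical results}

\subsubsection{Proof of Lemma \ref{lem:interp}}
By an affine change of variables, take $\Delta=B$. By \eqref{eq:delta}, the matrix $(\int\varphi_{j'}\,d\mu_j)_{j,j'}$ is within $1/2$ of the identity in the $\ell_\infty$ operator norm. It therefore has an inverse of norm at most $2$. So the coordinates of $P$ in the basis $(\varphi_j)$ are uniquely determined and bounded by $2\max_j|t_j|$. \qed

\subsubsection{Proof of Lemma \ref{lem:mix}}
(i) Write $U=\int_0^1\ind_{\{U>z\}}dz$, and likewise for $U'$.

(ii) Up to the constant, this is the inequality of \cite{DP}. We derive it from Grothendieck's inequality: if a real matrix satisfies $|\sum\Gamma_{ij}s_is'_j|\le1$ for all signs $s_i,s'_j$, then $|\sum\Gamma_{ij}\langle e_i,e'_j\rangle|\le2$ for all vectors $e_i,e'_j$ in the unit ball of a Hilbert space (see \cite{Kri} for the constant). Take
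$$\Gamma_{uu'}=\PP(U=u,U'=u')-\PP(U=u)\PP(U'=u').$$
Its signed sums are covariances of $\pm1$-valued variables, so by (i) they are at most $4a(k)$ in absolute value. Hence $\sum\Gamma_{uu'}\langle u,u'\rangle\le8Ka(k)$.

(iii) Order the intervals in time and iterate
$$\PP(E_1\cap\dots\cap E_j)\le\PP(E_1\cap\dots\cap E_{j-1})\PP(E_j)+a(k).$$

(iv) If $2^{i-1}k<n\le2^ik$, then $a(k)\le D^ia(n)\le D(n/k)^\nu a(n)$. The second inequality follows from \eqref{eq:wn}. For the third we may assume $a(n)\le1$, since $q_n$ is bounded. Let $z=a(n)^{1/(1+\nu)}$ and $k=\lceil nz\rceil$. Then
$$q_n\le z+1/n+Dz^{-\nu}a(n)=(1+D)z+1/n .$$
Finally $1/n\le Cz$, by the first inequality with $k=1$. \qed

\subsubsection{Proof of Lemma \ref{lem:one}}
We may assume $\epsilon<1$.

\emph{One block.} Let $u=\lfloor v^{-\kappa}\rfloor\ge v^{-\kappa}/2$. Let $N'$ count the visits to $S$ in a block of $u$ consecutive indices. Then $\E N'\ge g_{\inf}uv$ and, since $uv^\kappa\le1$,
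$$\E N'^2\le\E N'+Qu(u-1)v^{1+\kappa}\le(1+Q/g_{\inf})\,\E N'.$$
If $\kappa=0$, then $u=1$ and $(H_2)$ is not used. By the Cauchy--Schwarz inequality,
$$\PP(N'>0)\ge(\E N')^2/\E N'^2\ge\pi:=c_0uv .$$

\emph{Separated blocks.} Let $k$ attain the minimum in $q_\ell$. Put $H=\lceil k/u\rceil+1$ and $K=\lfloor\ell/(Hu)\rfloor$. Since $Hu\le k+2u$,
$$\frac{2Hu}{\ell\pi}\le\frac4{c_0}\Big(\frac k\ell\,v^{\kappa-1}+\frac1{\ell v}\Big)\le\epsilon,\qquad \frac{a(k)}\pi\le\epsilon .$$
In particular $\ell\ge Hu$, so $K\ge\ell/(2Hu)$ and $K\pi\ge1/\epsilon$. Take $HK$ consecutive blocks of length $u$ in $I$, and sort them into $H$ classes by their rank modulo $H$. Two blocks of the same class are more than $k$ apart.

Fix a class, and let $\xi_j$ indicate that its $j$-th block contains a visit. For $t\in(0,1]$ let $z=1-e^{-t}\ge t/2$ and
$$f_j=\E e^{-t(\xi_1+\dots+\xi_j)}=\E\prod_{i\le j}(1-z\xi_i).$$
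Lemma \ref{lem:mix}(i), applied to $\prod_{i<j}(1-z\xi_i)$ and $\xi_j$, gives $f_j\le(1-z\pi)f_{j-1}+z\,a(k)$. Therefore
$$f_K\le(1-z\pi)^K+a(k)/\pi\le e^{-tK\pi/2}+\epsilon .$$
Choose $t=2\log(1/\epsilon)/(K\pi)$, which is at most $2\epsilon\log(1/\epsilon)<1$. Then $f_K\le2\epsilon$.

\emph{All classes.} The count $N_I(S)$ is at least the sum of the indicators of all classes. By convexity of the exponential, $\E e^{-tN_I(S)/H}\le2\epsilon$. Markov's inequality gives
$$\PP\big(N_I(S)\le HK\pi/4\big)\le2\epsilon\,e^{tK\pi/4}=2\sqrt\epsilon .$$
It remains to note that $HK\pi/4\ge\ell\pi/(8u)=c_0\ell v/8$. \qed

\subsubsection{Proof of Lemma \ref{lem:switch}}
Given $\zeta$, draw the $X_t$ independently. The conditional density of $X_t$ is $g_{\inf}$ on $B\setminus W$ and $g_{\inf}\chi_t/\mu$ on $W$, and the remaining mass is uniform on $F$. This is possible because the mass on $B$ is at most $g_{\inf}(1+c_*)\le1$. The process is stationary, and its marginal density is $g$ since $\E\chi_t/\mu=1$. In particular $(H_1)$ holds. Take i.i.d.\ $N(0,\sigma^2)$ errors, independent of everything else.

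For a cube $S\subset B$ we have $\PP(X_t\in S|\zeta)=g_{\inf}\{|S|+|S\cap W|(\chi_t/\mu-1)\}$. For $i\ne j$, conditional independence and the Cauchy--Schwarz inequality give
$$\PP(X_i\in S,X_j\in S)\le g_{\inf}^2\big\{|S|^2+|S\cap W|^2(1/\mu-1)\big\}\le g_{\inf}^2(1+c_*)|S|^{1+\kappa},$$
where we used $|S\cap W|^2\le|S|^{1+\kappa}|W|^{1-\kappa}$. This proves $(H_2)$.

The sequences $(X_i)_{i\le t}$ and $(X_i)_{i\ge t+k}$ are independent given $\zeta^*=(\zeta_i)_{t+k-\tau<i\le t}$. So the covariance of a past event and a future event equals $\mathrm{Cov}(f_1(\zeta^*),f_2(\zeta^*))$ for some functions $f_1,f_2$ with values in $[0,1]$. Moreover,
$$\mathrm{Var}\,f_j(\zeta^*)\le\E\big(f_j(\zeta^*)-f_j(0)\big)^2\le\PP(\zeta^*\ne0)\le\lambda(\tau-k)_+ .$$
This proves $(H_3)$.

On $\{\chi_1=\dots=\chi_n=0\}$, almost surely no design point lies in $W$, so $r$ and $-r$ produce the same data. The claim follows from $|z-r(x)|^p+|z+r(x)|^p\ge2|r(x)|^p$, valid for all real $z$. \qed

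\section{Bias, stochastic error and cell counts}\label{app:bias}

\subsection{Proof of Proposition \ref{pr:noise}}

Let $I_i^{j,l}$ be the indicator of the event
$$X_i\in S_j(\Delta),\qquad (l-1)b<N_{\{1,\dots,i\}}(S_j(\Delta))\le lb .$$
It is $\cF_{i-1}$-measurable. Define, whether or not the groups are complete,
$$\bar\varepsilon_{j,l}=\frac1b\sum_{i\le n}I_i^{j,l}\varepsilon_i,\qquad \Xi=\Lambda\med_{l\le M}\ \max_{j\le J}|\bar\varepsilon_{j,l}|,\qquad Z_{\Delta,b}=\Xi\,\ind_{\{\Xi>V_b\}} .$$

Let $P^*$ attain $\omega(\Delta)$. On $\{N(\Delta)\ge Mb\}$, the average of $P_l-P^*$ over the points of $G_{j,l}$ is within $\omega(\Delta)$ of $\bar\varepsilon_{j,l}$. By Lemma \ref{lem:interp},
$$\sup_\Delta|P_l-r|\le(\Lambda+1)\omega(\Delta)+\Lambda\max_j|\bar\varepsilon_{j,l}| .$$
So for each $x\in\Delta$, more than half of the values $P_l(x)$ are within $2\Lambda\omega(\Delta)+\Xi$ of $r(x)$. The same is then true of their median. Since $\Xi\le V_b+Z_{\Delta,b}$, the stated inequality follows.

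To bound the moment, fix $j$, $t>0$ and $l_1<\dots<l_u$. Let $E$ be the event that $|\bar\varepsilon_{j,l}|>t$ for $l=l_1,\dots,l_{u-1}$. When $I_i^{j,l_u}=1$, these earlier groups were completed before time $i$. Hence $\ind_EI_i^{j,l_u}$ is $\cF_{i-1}$-measurable. By orthogonality of martingale differences,
$$\E\big[\ind_E\,\bar\varepsilon_{j,l_u}^2\big]=\frac1{b^2}\sum_{i\le n}\E\big[\ind_EI_i^{j,l_u}\varepsilon_i^2\big]\le\frac{\sigma^2}b\,\PP(E).$$
By Chebyshev's inequality and induction on $u$, the probability that $|\bar\varepsilon_{j,l}|>t$ for $y$ given values of $l$ is at most $(\sigma^2/(bt^2))^y$.

If $\Xi>\Lambda t$, then $\max_j|\bar\varepsilon_{j,l}|>t$ for at least $Jy$ values of $l$, and some $j$ accounts for at least $y$ of them. Also $\binom My\le(2eJ)^y$. Taking $\Lambda t=zV_b$ with $z\ge1$, we get
$$\PP(\Xi>zV_b)\le J\Big(\frac{2eJ}{16Jz^2}\Big)^y\le Je^{-y}z^{-2y}.$$
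Integrating, and using $y\ge p$,
$$\E Z_{\Delta,b}^p\le Je^{-y}V_b^p\Big(1+\frac p{2y-p}\Big)\le2Je^{-y}V_b^p .$$
\qed

\subsection{Proof of Proposition \ref{pr:count}}

Fix an integer $u$, with $u\ge2s/(1-\kappa)$ if $\kappa<1$ and $u\ge2\max(s,1+\nu)$ if $\kappa=1$. For $n<2u$ the claim holds with $C=1/a(2u)$. Otherwise let $\ell=\lfloor n/(2u)\rfloor\ge n/(4u)$, and choose in $I$ intervals $I_1,\dots,I_u$ of length $\ell$ at mutual distance at least $\ell$.

If $N_I(S)<c_0nv/(32u)$, then $N_{I_j}(S)<c_0\ell v/8$ for every $j$. By Lemma \ref{lem:one}, Lemma \ref{lem:mix}(iii) and \eqref{eq:reg}, this has probability at most
$$C\Big\{\min\big(1,(nv)^{-1}\big)^{u/2}+\min\big(1,q_nv^{\kappa-1}\big)^{u/2}+a(n)\Big\}.$$
The first term is at most $(nv)^{-s}$. If $\kappa<1$, then $q_nv^{\kappa-1}=(w_n^d/v)^{1-\kappa}$, so the second term is at most $(w_n^d/v)^s$. If $\kappa=1$, it is at most $q_n^{1+\nu}\le Ca(n)$. \qed

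\subsection{Proof of Proposition \ref{pr:all}}

Since $q_n\le Cn^{-\theta/(1+\theta)}$, the hypothesis on $v$ gives a constant $\eta'\in(0,\theta/2]$ such that
$$(nv)^{-1}+q_nv^{\kappa-1}\le C\gamma^4,\qquad\text{where }\gamma=n^{-\eta'}.$$
Fix integers $j_0>2/\eta'$ and $u\ge\theta/\eta'$, and let $\ell=\lfloor n/(u2^{j_0+1})\rfloor$. Choose $u2^{j_0}$ intervals of length $\ell$ in $\{1,\dots,n\}$, at mutual distance at least $\ell$.

Call $S$ \emph{deficient} in such an interval $I$ if $N_I(S)<c_0\ell v/8$. By Lemma \ref{lem:one} and \eqref{eq:reg}, this has probability at most $C\gamma^2$. Also $a(\ell)\le C\gamma^2$. For a run of consecutive intervals, let $\mathcal A$ be the set of $S\in\mathcal S$ that are deficient in all of them. Put $K_j=n^2\gamma^j$, and let $\pi_j$ be the maximum of $\PP(\#\mathcal A>K_j)$ over runs of $2^j$ intervals. Then $\pi_0=0$.

Split a run of $2^{j+1}$ intervals into two halves, with sets $\mathcal A_1$ and $\mathcal A_2$. Let $U_i\in\{0,1\}^{\mathcal S}$ be the indicator vector of $\mathcal A_i$ if $\#\mathcal A_i\le K_j$, and $U_i=0$ otherwise. Then $\|U_i\|^2=\|U_i\|_1\le K_j$. By Lemma \ref{lem:mix}(ii),
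$$\E\langle U_1,U_2\rangle\le\|\E U_1\|_1\|\E U_2\|_\infty+8K_ja(\ell)\le CK_j\gamma^2 .$$
When both sets have at most $K_j$ elements, $\langle U_1,U_2\rangle=\#(\mathcal A_1\cap\mathcal A_2)$. Markov's inequality therefore gives
$$\pi_{j+1}\le2\pi_j+CK_j\gamma^2/K_{j+1}=2\pi_j+C\gamma .$$
As $j_0$ is a constant, $\pi_{j_0}\le C\gamma$. Since $K_{j_0}<1$, the set $\mathcal A$ of a run of $2^{j_0}$ intervals is nonempty with probability at most $C\gamma$.

Now group the intervals into $u$ disjoint runs of $2^{j_0}$. If some $S\in\mathcal S$ has fewer than $c_0\ell v/8$ visits in total, the sets of all $u$ runs are nonempty. By Lemma \ref{lem:mix}(iii), this has probability at most $(C\gamma)^u+u\,a(\ell)\le Cn^{-\theta}$. \qed

\section{Oracle inequality: proof of Proposition \ref{pr:oracle}}\label{app:oracle}

Let $T$ be the maximum of $Z_{\Delta,b}$ over all $b\le n$ and all dyadic cubes with side in $\cH$. There are at most $2h_{\min}^{-d}\le n$ such cubes. By Proposition \ref{pr:noise},
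$$\E T^p\le2Jn^2e^{-y}V_1^p\le2JV_1^pn^{-p}.$$
The same proposition gives, for all $x$ and all $h\in\hat\cH(x)$,
\begin{equation}\label{eq:each}
|\hat r_h(x)-r(x)|\le2\Lambda\omega(h,x)+V(h,x)+T .
\end{equation}
Since $\omega(\cdot,x)$ is nondecreasing, it follows that $A(h,x)\le4\Lambda\omega(h,x)+2T$. By the definitions of $A$ and $\hat h$,
\begin{align*}
|\hat r_{\hat h}(x)-\hat r_h(x)|&\le A(\max(h,\hat h),x)+V(h,x)+V(\hat h,x)\\
&\le2\{A(h,x)+V(h,x)\}\le8\Lambda\omega(h,x)+2V(h,x)+4T .
\end{align*}
Adding \eqref{eq:each} completes the proof. \qed

\section{Lower bounds: proof of Proposition \ref{pr:lower}}\label{app:lower}

For part (i), it is enough to bound the maximal risk from below by each of the three terms separately.

\subsection{A hole of width \texorpdfstring{$w_n$}{wn}}

Let $\kappa<1$, and let $n\ge2$ be so large that $q_n\le1$. Take $\chi=\bar\zeta$, $\tau=\lceil nq_n/2\rceil\le n$ and $\lambda=q_n/(2\tau)\le1/n$. If $k<\tau$, then $k/n<q_n/2$, so
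$$a(k)\ge q_n-k/n>q_n/2=\lambda\tau .$$
Moreover $\mu\ge1-e^{-q_n/2}\ge q_n/4$. Define $h$ by $(2h)^{d(1-\kappa)}=c_*q_n/4$, and let $W=B\cap(x+[-h,h]^d)$. Then \eqref{eq:switch} holds, $h=cw_n$, and $h\le\bar h$ for $n$ large. Finally,
$$\PP(\chi_1=\dots=\chi_n=0)=(1-\lambda)^{n+\tau-1}\ge(1-1/n)^{2n}\ge1/16 .$$
Lemma \ref{lem:switch} with $r=r_{h,x}$ gives the lower bound $cw_n^{p\beta}$.

\subsection{No observation in \texorpdfstring{$B$}{B}}

Take $\chi=1-\bar\zeta$, $W=B$, $\tau\ge n$ and $r=r_{\bar h,x}$, so that $r(x)=r_{\sup}$. Since $\mu\ge1-\lambda\tau$, the first condition in \eqref{eq:switch} holds for large $n$ whenever $\lambda\tau\to0$. If $\zeta_t=1$ for some $t\in[n-\tau+1,1]$, then $\chi_1=\dots=\chi_n=0$. Under \eqref{eq:switch}, Lemma \ref{lem:switch} therefore gives the lower bound
\begin{equation}\label{eq:black}
r_{\sup}^p\big(1-e^{-\lambda(\tau-n+1)}\big).
\end{equation}

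For general $a$, take $\tau=2n$ and $\lambda=a(2n)/(2n)$. Then $\lambda\tau=a(2n)\to0$ and $\lambda(\tau-k)_+\le a(k)$ for all $k$. For $n$ large, \eqref{eq:black} is at least $r_{\sup}^pa(2n)/4\ge r_{\sup}^pa(n)/(4D)$. This is the third term of (i).

For convex $a$, take $\lambda=a(n)-a(n+1)$. It is positive because $a$ is positive, convex and tends to $0$. Take $\tau=n+\lfloor a(n)/\lambda\rfloor$. By convexity,
$$\lambda(\tau-k)\le a(n)-\lambda(k-n)\le a(k)\qquad\text{for all }k\ge1 .$$
The case $k=\lceil n/2\rceil$ shows that $n\lambda\to0$, so $\lambda\tau\le n\lambda+a(n)\to0$. Since $\lambda(\tau-n+1)\ge a(n)$, \eqref{eq:black} proves (ii).

\subsection{Independent design}

Let the $X_i$ be i.i.d.\ with density $g\le1$. Let $\PP_0$ and $\PP_{h,z}$ be the laws of the data when $r=0$ and $r=r_{h,z}$. Write $t=c_\Phi h^\beta$, and suppose $t\le\min(\sigma,r_{\sup})$. Under $\PP_0$, the likelihood ratio has second moment
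$$\Big(\int e^{r_{h,z}^2/\sigma^2}g\Big)^n\le\big(1+2(2h)^dt^2/\sigma^2\big)^n\le\exp(C_1nh^{2\beta+d}),$$
where $C_1=2^{d+1}c_\Phi^2/\sigma^2$. Hence, for every event $E$,
\begin{equation}\label{eq:chi}
\PP_{h,z}(E)^2\le\exp(C_1nh^{2\beta+d})\,\PP_0(E).
\end{equation}
Let $E=\{|\tilde r(x)|>t/2\}$. The risk at $0$ is at least $(t/2)^p\PP_0(E)$, and the risk at $r_{h,x}$ is at least $(t/2)^p\PP_{h,x}(E^c)$.

Take first $h^{2\beta+d}=1/n$. By \eqref{eq:chi}, either $\PP_0(E)\ge e^{-C_1}/4$ or $\PP_{h,x}(E)\le1/2$. This gives the first term of (i).

Take now $h^{2\beta+d}=\eta\log n/(C_1n)$. Then $t\asymp\rho_n$, and the exponential in \eqref{eq:chi} equals $n^\eta$. Under the hypothesis of (iii), $\PP_0(E)=o(n^{-\eta})$. So $\PP_{h,x}(E)\to0$, which proves (iii).

For (iv), use the same $h$ with a fixed $\eta<d/(2\beta+d)$. Choose $\lfloor1/h\rfloor^d$ points $z\in B$ at mutual distance at least $h$ in the supremum norm. The events $E_z=\{\sup_B|\tilde r-r_{h,z}|<t/2\}$ are disjoint. One of them therefore satisfies $\PP_0(E_z)\le\lfloor1/h\rfloor^{-d}=o(n^{-\eta})$. By \eqref{eq:chi}, $\PP_{h,z}(E_z)\to0$, which proves (iv). \qed

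\end{document}
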